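\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\id}{\mathbf 1}

\title{A First-Order Proof of the Hu--Jin--Zhou Sufficient Condition\\
for Time-Inconsistent Stochastic Linear--Quadratic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Jin and Zhou gave a sufficient condition, in terms of a flow of forward--backward stochastic differential equations, for open-loop equilibrium in a time-inconsistent linear--quadratic problem whose classical cost weights are nonnegative. We prove their theorem, under its original assumptions and with the now usual lower-limit definition of equilibrium, from one application of It\^o's product rule and one of Gronwall's inequality. No second-order adjoint equation and no asymptotic expansion of the state are needed. We also shorten the proofs of its two applications. For a scalar state with deterministic coefficients, a sum of three nonnegative terms yields the solvability of the Riccati system under the original sign conditions, one of which we relax. For mean--variance selection with a deterministic interest rate and a bounded random risk premium, an iteration of linear equations replaces the theory of quadratic backward equations and BMO martingales.
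\end{abstract}

\section{Introduction}

A plan that is optimal today need not be optimal tomorrow if the cost depends nonlinearly on a conditional mean, or on the state from which the plan is judged. Mean--variance investment with wealth-dependent risk aversion \cite{BMZ} has both features. Following Strotz \cite{S}, one then asks for an equilibrium: a plan from which the controller never gains by a momentary deviation.

Hu, Jin and Zhou \cite{HJZ} formulated this question for open-loop controls in a linear--quadratic (LQ) model with random coefficients. Their main general result \cite[Theorem 3.2]{HJZ} says that a control is an equilibrium if a flow of first-order adjoint processes satisfies a stationarity condition near the diagonal.\footnote{Statement numbers for \cite{HJZ}, and comments on its proofs, refer to the arXiv version of November 2011.} Although the statement is of first order, the proof follows Peng's second-order method \cite{P}. It splits the perturbed state into two variational processes, estimates their moments, introduces a matrix-valued backward stochastic differential equation (BSDE), and carries out a second duality computation with error terms. It then uses only the sign of the solution of that BSDE.

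The later papers \cite{HJZ2,HHL} on this model take the second-order expansion from \cite{HJZ}. In a related mean-field model, Djehiche and Huang \cite{DH} reach a first-order criterion, but deduce it from a second-order one. Two works with deterministic coefficients are closer to ours. Wang \cite[Lemma 4.1]{W} splits the cost increment exactly, and goes on to evaluate the quadratic part through further backward equations. The closest is Yong \cite[Section 4.1]{Y}, who verifies open-loop equilibria by first-order duality and positivity of the cost. Behind this lies the classical sufficiency argument for convex problems; see \cite{YZ}, and \cite{Sun} for mean-field LQ problems.

In this paper we show that the classical argument reaches the whole theorem of \cite{HJZ}, where the coefficients are random and the cost need not be convex. The cost increment is exactly a linear term, plus a nonnegative term, plus a quadratic form in the change of the conditional mean. A spike of length $\varepsilon$ moves that mean by $O(\varepsilon)$, a fact also used in \cite{HJZ}, so the loss of convexity costs only $O(\varepsilon^2)$. The nonnegative term can be discarded as it stands. All the second-order apparatus serves to compute this term, and so all of it can be omitted. The resulting proof is the shortest we know in this generality, and it extends to a random drift matrix (Remark \ref{randomA}).

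The theorem is applied twice in \cite{HJZ}, and we give complete, shorter proofs of both applications. For a scalar state and deterministic coefficients \cite[Theorem 4.4]{HJZ}, we compare the two Riccati unknowns directly, without truncation. This relaxes one of the sign conditions and repairs a step that is invalid for multidimensional controls (Remark \ref{gap}). For mean--variance selection with a deterministic interest rate and a bounded risk premium \cite[Theorem 5.4]{HJZ}, the existence proofs in \cite{HJZ,HHL} rely on quadratic BSDEs \cite{K} and BMO martingales. We use only linear BSDEs with bounded coefficients, and obtain admissibility from a linear equation for the expected terminal wealth. No result of \cite{HJZ} is assumed anywhere.

Section \ref{setting} describes the model, and Section \ref{general} contains the entire proof of the main theorem. Sections \ref{det} and \ref{mv} treat the two applications and are independent of each other. Section \ref{end} notes the limits of the method.

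\section{Problem Setting}\label{setting}

Fix $T>0$ and a $d$-dimensional Brownian motion $W$ with augmented filtration $(\cF_t)$, and put $\E_t=\E[\,\cdot\,|\cF_t]$. On a given time interval, $L^2_\cF$ is the space of progressively measurable $f$ with $\E\int|f_s|^2ds<\infty$, and $\mathcal C^2_\cF$ is the space of continuous adapted $f$ with $\E\sup_s|f_s|^2<\infty$. A prime denotes transposition. The letter $K$ stands for a positive constant that depends only on the data and may change from line to line.

A control $u\in L^2_\cF$ with values in $\R^l$ drives the $\R^n$-valued state
\begin{equation}\label{state}
dX_s=(A_sX_s+B_s'u_s+b_s)\,ds+\sum_{j=1}^d(C^j_sX_s+D^j_su_s+\sigma^j_s)\,dW^j_s,\qquad X_0=x_0\in\R^n.
\end{equation}
If the system is restarted from $X_t=x_t$, the cost is
\begin{equation}\label{cost}
\begin{split}
J(t,x_t;u)={}&\frac12\E_t\Big[\int_t^T\big(\ang{Q_sX_s,X_s}+\ang{R_su_s,u_s}\big)ds+\ang{GX_T,X_T}\Big]\\
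&-\frac12\ang{h\E_tX_T,\E_tX_T}-\ang{\mu_1x_t+\mu_2,\E_tX_T}.
\end{split}
\end{equation}
The assumptions are those of \cite{HJZ}. The matrices $A,B,C^j,D^j,Q,R$ are bounded and progressively measurable, $A$ is deterministic, and $b,\sigma^j\in L^2_\cF$. The matrices $G,h,\mu_1$ and the vector $\mu_2$ are constant. The weights $Q,R,G,h$ are symmetric, with $Q,R,G\succeq0$. Nothing is assumed about the sign of $h$ or of $G-h$. Each control determines a unique state in $\mathcal C^2_\cF$.

\begin{definition}\label{def}
A control $u^*\in L^2_\cF$ with state $X^*$ is an \emph{equilibrium} if, for each $t\in[0,T)$ and each square-integrable $\cF_t$-measurable $v$ with values in $\R^l$,
\[
\liminf_{\varepsilon\downarrow0}\frac{J(t,X^*_t;u^*+v\id_{[t,t+\varepsilon)})-J(t,X^*_t;u^*)}{\varepsilon}\ge0\quad\text{a.s.}
\]
\end{definition}

The definition in \cite{HJZ} is written with $\lim$, which its authors replaced by $\liminf$ in \cite{HJZ2}. The two agree whenever the limit exists, and the theorem cannot assert that it does. Indeed, let $n=l=1$ and let all data vanish except a deterministic $R$. Then $u^*=0$ satisfies the hypothesis of Theorem \ref{main} below, while the quotient at $t=0$ is $\frac{v^2}{2\varepsilon}\int_0^\varepsilon R_sds$, which may oscillate.

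Each quotient is defined up to a null set. The lower limit may be taken along an arbitrary sequence $\varepsilon\downarrow0$, or for a version separable in $\varepsilon$; the proof covers both readings. Conditional expectations of processes are taken in jointly measurable versions.

\section{The Sufficient Condition for Equilibrium}\label{general}

Let $u^*\in L^2_\cF$ have state $X^*$. For $t\in[0,T)$, let $(p(\cdot;t),k(\cdot;t))\in\mathcal C^2_\cF\times L^2_\cF$ be the unique solution \cite{PP} on $[t,T]$ of the linear BSDE
\begin{equation}\label{adjoint}
\left\{\begin{aligned}
dp(s;t)&=-\Big[A_s'p(s;t)+\sum_j(C^j_s)'k^j(s;t)+Q_sX^*_s\Big]ds+\sum_jk^j(s;t)\,dW^j_s,\\
p(T;t)&=GX^*_T-h\E_tX^*_T-\mu_1X^*_t-\mu_2,
\end{aligned}\right.
\end{equation}
and set
\[
\Lambda(s;t)=B_sp(s;t)+\sum_j(D^j_s)'k^j(s;t)+R_su^*_s .
\]
Equations \eqref{state} and \eqref{adjoint} form the flow of forward--backward equations of \cite{HJZ}. The following is \cite[Theorem 3.2]{HJZ}. The further condition $\E_t\int_t^T|\Lambda(s;t)|ds<\infty$ listed there holds automatically, since $\Lambda(\cdot;t)\in L^2_\cF$.

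\begin{theorem}\label{main}
Under the assumptions of Section \ref{setting}, $u^*$ is an equilibrium provided that
\begin{equation}\label{cond}
\lim_{s\downarrow t}\E_t\Lambda(s;t)=0\quad\text{a.s., for every }t\in[0,T).
\end{equation}
\end{theorem}

\begin{proof}
Fix $t$, $v$ and $0<\varepsilon\le T-t$, and put $w=v\id_{[t,t+\varepsilon)}$. The state of $u^*+w$ is $X^*+\Delta$, where
\begin{equation}\label{delta}
d\Delta=(A\Delta+B'w)\,ds+\sum_j(C^j\Delta+D^jw)\,dW^j,\qquad\Delta_t=0 .
\end{equation}
Expanding the squares in \eqref{cost} gives the identity
\begin{equation}\label{exact}
\begin{split}
J(t,X^*_t;u^*+w)-J(t,X^*_t;u^*)
={}&\E_t\Big[\int_t^T\big(\ang{QX^*,\Delta}+\ang{Ru^*,w}\big)ds+\ang{p(T;t),\Delta_T}\Big]\\
&+\frac12\E_t\Big[\int_t^T\big(\ang{Q\Delta,\Delta}+\ang{Rw,w}\big)ds+\ang{G\Delta_T,\Delta_T}\Big]\\
&-\frac12\ang{h\E_t\Delta_T,\E_t\Delta_T}.
\end{split}
\end{equation}
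We take the three lines of the right side in turn.

In It\^o's product rule for $\ang{p(\cdot;t),\Delta}$, the drift terms containing $A$ and $C^j$ cancel. The stochastic integrals are martingales, since their integrands are sums of products of a process in $\mathcal C^2_\cF$ and one in $L^2_\cF$. Hence
\[
\E_t\ang{p(T;t),\Delta_T}=\E_t\int_t^T\Big(\Big\langle Bp+\sum_j(D^j)'k^j,w\Big\rangle-\ang{QX^*,\Delta}\Big)ds,
\]
and the first line equals $\int_t^{t+\varepsilon}\ang{\E_t\Lambda(s;t),v}\,ds$.

The second line is nonnegative, because $Q,R,G\succeq0$.

For the third, $A$ is deterministic, so \eqref{delta} gives $\E_t\Delta_s=\int_t^s\big(A_\tau\E_t\Delta_\tau+\E_t[B_\tau'w_\tau]\big)d\tau$. By Gronwall's inequality, $|\E_t\Delta_T|\le K\varepsilon|v|$.

Altogether,
\[
\frac{J(t,X^*_t;u^*+w)-J(t,X^*_t;u^*)}{\varepsilon}\ \ge\ \frac1\varepsilon\int_t^{t+\varepsilon}\ang{\E_t\Lambda(s;t),v}\,ds-K\varepsilon|v|^2\quad\text{a.s.}
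\]
By \eqref{cond}, the right side tends to $0$ a.s.\ as $\varepsilon\downarrow0$.
\end{proof}

\begin{remark}\label{randomA}
The theorem remains true for bounded progressively measurable $A$. Only the third line of \eqref{exact} needs another argument. For general $w\in L^2_\cF$ in \eqref{delta}, the linear map $w\mapsto\E\Delta_T$ is bounded, so it equals $\E\int_t^T\Pi_sw_sds$ for some matrix process $\Pi\in L^2_\cF$. Replacing $w$ by $\id_Ew$ with $E\in\cF_t$ gives $\E_t\Delta_T=\E_t\int_t^T\Pi_sw_sds$. For the spike, therefore,
$|\E_t\Delta_T|^2\le\varepsilon|v|^2\,\E_t\int_t^{t+\varepsilon}|\Pi_s|^2ds=o(\varepsilon)$ a.s.
\end{remark}

\section{Scalar State and Deterministic Coefficients}\label{det}

In this section $n=1$ and all coefficients are deterministic. We write the noise term of \eqref{state} as $(CX+Du+\sigma)'dW$, with $C,\sigma\in\R^d$ and $D\in\R^{d\times l}$.

\subsection{The Riccati system}

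Put $c=D'C$ and $\Gamma_s=\mu_1e^{\int_s^TA_\tau d\tau}$. With the abbreviations
\[
S=(R+MD'D)^{-1},\qquad\alpha=-S\big[(M-N-\Gamma)B+Mc\big],\qquad\beta=-S(\Phi B+MD'\sigma),
\]
the equations of \cite[Section 4]{HJZ} are
\begin{gather}
\left\{\begin{aligned}
-\dot M&=\big[2A+|C|^2+(B+c)'\alpha\big]M+Q,&M_T&=G,\\
-\dot N&=(2A+B'\alpha)N,&N_T&=h,
\end{aligned}\right.\label{ric}\\
-\dot\Phi=A\Phi+(M-N)(B'\beta+b)+MC'(D\beta+\sigma),\qquad\Phi_T=-\mu_2.\label{phi}
\end{gather}
Let
\[
H=QD'D+|C|^2R+\tfrac12\Gamma(cB'+Bc').
\]
We consider three cases, in each of which $\delta>0$ is a constant:
\begin{itemize}
\item[(i)] $R\succeq\delta I$, $H\succeq0$, and $B=\lambda c$ for some $\lambda\ge0$;
\item[(ii)] $R\succeq\delta I$, $H\succeq0$, and $D'D\succeq\delta I$;
\item[(iii)] $R=0$, $D'D\succeq\delta I$, $Q+\Gamma B'(D'D)^{-1}c\ge0$, and $Q+\Gamma B'(D'D)^{-1}(B+c)\ge0$.
\end{itemize}
These are the cases of \cite[Theorem 4.4]{HJZ}, except that there the nonnegative matrix $QD'D+|C|^2R$ in $H$ is divided by $l$. That hypothesis implies ours.

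\begin{proposition}\label{ricprop}
If $G\ge h>0$ and one of {\rm(i)--(iii)} holds, then \eqref{ric} has a unique positive solution on $[0,T]$, and the corresponding $S$ and $\alpha$ are bounded.
\end{proposition}

\begin{proof}
On $\{M>0\}$ the right side of \eqref{ric} is locally bounded and locally Lipschitz in $(M,N)$, uniformly in time. So there is a unique maximal solution in this region, running backward from $T$. The second equation gives $N>0$. Subtracting it from the first gives
\begin{equation}\label{diff}
-\frac{d}{ds}(M-N)=(2A+B'\alpha-Mc'SB)(M-N)+F,
\end{equation}
where $F=Q+M\big(|C|^2-Mc'Sc+\Gamma B'Sc\big)$.

We claim that $F\ge0$. In case (iii), $MS=(D'D)^{-1}$ and $D(D'D)^{-1}D'$ is an orthogonal projection, so $F\ge Q+\Gamma B'(D'D)^{-1}c\ge0$. In cases (i) and (ii) the claim is clear if $c=0$. Otherwise put $\xi=Sc$ and
\[
q=c'\xi=C'D\xi=\xi'R\xi+M|D\xi|^2>0 .
\]
Then, by the Cauchy--Schwarz inequality,
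\begin{equation}\label{three}
\frac{qF}{M}=\frac QM\,\xi'R\xi+M\big(|C|^2|D\xi|^2-(C'D\xi)^2\big)+\xi'H\xi\ \ge0 .
\end{equation}
Since $G\ge h$, equation \eqref{diff} now yields $0<N\le M$.

It remains to bound $M$ above and away from zero on the interval of existence. In case (i), $S$ is bounded and
\[
(B+c)'\alpha=\Gamma(B+c)'SB-(1+\lambda)\big[\lambda(M-N)+M\big]c'Sc\le K .
\]
Thus $M\le K$, and so $\alpha$ is bounded. In case (ii), $(1+M)S$ is bounded. Thus $\alpha$ is bounded, and so $M\le K$. In both cases $M\ge N\ge he^{-KT}$.

In case (iii), $\alpha^0=\alpha-\Gamma SB=-(D'D)^{-1}[(1-N/M)B+c]$ is bounded, and
\[
-\dot M=\big[2A+|C|^2+(B+c)'\alpha^0\big]M+\big[Q+\Gamma B'(D'D)^{-1}(B+c)\big].
\]
Both brackets are bounded and the second is nonnegative, so $K^{-1}\le M\le K$. Hence $S$ and $\alpha$ are bounded.

In every case $(M,N)$ stays in a compact subset of $\{M>0\}$, so the solution exists on $[0,T]$.
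\end{proof}

\begin{remark}\label{gap}
At the corresponding point, the proof of \cite[Theorem 4.2]{HJZ} uses the inequality $\frac1l|C|^2D'D\succeq D'CC'D$. This fails for $l=d=2$, $D=I$ and $C\ne0$. Identity \eqref{three} shows that the theorem is nevertheless correct.
\end{remark}

\subsection{The equilibrium control}

\begin{theorem}\label{detthm}
Let $n=1$, let the coefficients be deterministic, and suppose that $G\ge h>0$ and one of {\rm(i)--(iii)} holds. Let $(M,N)$ be the unique positive solution of \eqref{ric}, and let $\Phi$ solve the linear equation \eqref{phi}. Then $u^*=\alpha X^*+\beta$ is an equilibrium.
\end{theorem}

\begin{proof}
Since $\alpha$ is bounded and $\beta$ is square integrable, $X^*\in\mathcal C^2_\cF$ and $u^*\in L^2_\cF$. We check the ansatz of \cite{HJZ}. Fix $t$, and put $\bar X_s=\E_tX^*_s$ and $k=M(CX^*+Du^*+\sigma)$. By \eqref{ric},
\begin{align*}
d(MX^*)&=\big[-AMX^*-C'k-QX^*+M(B'\beta+b)+MC'(D\beta+\sigma)\big]ds+k'dW,\\
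d(N\bar X)&=\big[-AN\bar X+N(B'\beta+b)\big]ds .
\end{align*}
Together with \eqref{phi} and $\dot\Gamma=-A\Gamma$, this shows that $p(s;t)=M_sX^*_s-N_s\bar X_s-\Gamma_sX^*_t+\Phi_s$ and $k$ solve \eqref{adjoint}. The definitions of $\alpha$ and $\beta$ give
\[
\Lambda(s;t)=\big[N_s(X^*_s-\bar X_s)+\Gamma_s(X^*_s-X^*_t)\big]B_s .
\]
Hence $\E_t\Lambda(s;t)=\Gamma_s(\bar X_s-X^*_t)B_s\to0$ as $s\downarrow t$, and Theorem \ref{main} applies.
\end{proof}

\section{Mean--Variance Equilibrium with a Random Risk Premium}\label{mv}

Let the interest rate $r$ be bounded and deterministic, and let the $\R^d$-valued risk premium $\theta$ be bounded and progressively measurable. Let $\mu_1\ge0$ and $\mu_2\in\R$. In the complete market of \cite[Section 5]{HJZ}, wealth and cost are
\begin{equation}\label{market}
dX=(rX+\theta'u)\,ds+u'dW,\qquad
J(t,x_t;u)=\tfrac12\operatorname{Var}_t(X_T)-(\mu_1x_t+\mu_2)\E_tX_T .
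\end{equation}
This is the model of Section \ref{setting} with $n=1$, $A=r$, $B=\theta$, $D=I$, $G=h=1$, and $C,b,\sigma,Q,R$ all zero. Put $\rho_s=e^{\int_s^Tr_\tau d\tau}$. The strategy of \cite{HJZ} is
\begin{equation}\label{feedback}
u^*=\alpha X^*+\beta,\qquad\alpha=\frac{\mu_1\rho\theta-U}{M},\qquad\beta=\frac{\mu_2\rho\theta-\gamma}{M},
\end{equation}
where
\begin{equation}\label{ML}
\left\{\begin{aligned}
dM&=-\big[2rM+(M\theta+U)'\alpha\big]ds+U'dW,&M_T&=1,\\
dL&=-\big[rL+(M\theta+U)'\beta\big]ds+\gamma'dW,&L_T&=0 .
\end{aligned}\right.
\end{equation}
The pair called $(\Gamma^{(2)},\gamma^{(2)})$ in \cite{HJZ} is $(L-\mu_2\rho,\gamma)$.

\subsection{Solving the backward equations}

We use the basic estimate for linear BSDEs; see \cite{PP} and \cite[Section 3]{BDHPS}. If $g_1,g_2$ are bounded and progressively measurable, $f\in L^2_\cF$ and $x\in\R$, then
\[
dV=(g_1V+g_2'Z+f)\,ds+Z'dW,\qquad V_T=x,
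\]
has a unique solution in $\mathcal C^2_\cF\times L^2_\cF$, and
\begin{equation}\label{apriori}
V_t^2+\E_t\int_t^T|Z_s|^2ds\le K\Big(x^2+\E_t\Big[\Big(\int_t^T|f_s|\,ds\Big)^2\Big]\Big).
\end{equation}
Here $K$ depends only on $T$ and the bounds of $g_1,g_2$. This conditional form follows from the usual one on multiplying the equation on $[t,T]$ by $\id_E$, $E\in\cF_t$.

Let $\mathcal B$ be the Banach space of bounded continuous adapted real processes, and write $\|y\|_t=\operatorname{ess\,sup}\,\sup_{s\in[t,T]}|y_s|$. Suppose that $x=0$ and $f=y\kappa$, where $y\in\mathcal B$ and $\E_t\int_t^T\kappa_s^2ds\le K$ for all $t$. Then \eqref{apriori} and the Cauchy--Schwarz inequality give
\begin{equation}\label{volterra}
\|V\|_t^2\le K\int_t^T\|y\|_s^2\,ds .
\end{equation}
This is the bound that Picard iteration requires. If a map $\Psi$ of a nonempty closed subset of $\mathcal B$ into itself satisfies $\|\Psi y-\Psi\bar y\|_t^2\le K\int_t^T\|y-\bar y\|_s^2ds$ for all $t$, then its $j$th iterate has squared Lipschitz constant at most $(KT)^j/j!$. Such a map therefore has exactly one fixed point.

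\begin{proposition}\label{bsdeprop}
System \eqref{ML} has a unique solution such that $M>0$, the processes $M$, $1/M$ and $L$ are bounded, and $U,\gamma\in L^2_\cF$.
\end{proposition}

\begin{proof}
We pass to the reciprocal of $M$. This substitution is used in \cite{HJZ} for uniqueness; here it gives existence as well. Put
\[
a=\frac{\mu_1}{\rho},\qquad Y=\frac{\rho^2}{M},\qquad Z=-\frac{YU}{M},\qquad
\psi=-\frac{YL}{\rho},\qquad\zeta=-\frac{LZ+Y\gamma}{\rho},
\]
and $\kappa=\theta'(Y\theta-Z)$. Then $\alpha=aY\theta+Z/Y$. By It\^o's formula, \eqref{ML} says that $Y$ and $\psi$ have diffusion coefficients $Z$ and $\zeta$, and respective drifts
\[
(Y\theta-Z)'\alpha+\frac{|Z|^2}{Y}=\theta'Z+aY\kappa
\]
and
\[
-\frac L\rho(\theta'Z+aY\kappa)+(Y\theta-Z)'\Big(\mu_2\theta-\frac\gamma\rho\Big)-\frac{Z'\gamma}{\rho}=\theta'\zeta+(a\psi+\mu_2)\kappa .
\]
The substitution is invertible and preserves the stated class of processes. Thus \eqref{ML} is equivalent to
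\begin{align}
dY&=\big[\theta'Z+aY\kappa\big]ds+Z'dW,&Y_T&=1,\label{Yeq}\\
d\psi&=\big[\theta'\zeta+(a\psi+\mu_2)\kappa\big]ds+\zeta'dW,&\psi_T&=0.\label{psieq}
\end{align}

For nonnegative $y\in\mathcal B$, let $\Psi y=Y$ solve the linear equation
\[
dY=\big[\theta'Z+ay\,\theta'(Y\theta-Z)\big]ds+Z'dW,\qquad Y_T=1 .
\]
The process $(1-ay)\theta$ is bounded, so $W+\int_0^\cdot(1-ay)\theta\,ds$ is a Brownian motion under an equivalent measure. With $\widetilde\E$ the expectation under that measure,
\begin{equation}\label{rep}
Y_t=\widetilde\E_t\exp\Big(-\int_t^Ta_sy_s|\theta_s|^2ds\Big)\in(0,1].
\end{equation}
Hence $\Psi$ maps $\{y\in\mathcal B:0\le y\le1\}$ into itself. Uniformly on this set, \eqref{rep} gives $Y\ge e^{-KT}$, and \eqref{apriori} gives $\E_t\int_t^T\kappa_s^2ds\le K$.

For $y,\bar y$ in this set, $\Psi y-\Psi\bar y$ solves a linear BSDE with uniformly bounded coefficients, terminal value $0$ and source $f=a(y-\bar y)\bar\kappa$, where $\bar\kappa$ corresponds to $\bar y$. By \eqref{volterra}, $\Psi$ has a unique fixed point in the set, and it solves \eqref{Yeq}. Conversely, any bounded positive solution of \eqref{Yeq} is at most $1$, by \eqref{rep} with $y=Y$, and so is that fixed point.

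Now $\kappa$ is known. For $y\in\mathcal B$, solve \eqref{psieq} with $ay+\mu_2$ in place of $a\psi+\mu_2$. By \eqref{volterra} this defines a map of $\mathcal B$ into itself. By \eqref{volterra} applied to differences, the map has a unique fixed point. This is the unique bounded solution of \eqref{psieq}.
\end{proof}

\subsection{The equilibrium strategy}

\begin{theorem}\label{mvthm}
Let $r$ be bounded and deterministic, $\theta$ bounded and progressively measurable, and $\mu_1\ge0$. With the solution of Proposition \ref{bsdeprop}, the feedback \eqref{feedback} defines a wealth process $X^*\in\mathcal C^2_\cF$ and a strategy $u^*\in L^2_\cF$, and $u^*$ is an equilibrium for \eqref{market}.
\end{theorem}

\begin{proof}
The paths of $\alpha$ and $\beta$ are square integrable, so the linear closed-loop equation has a unique continuous solution $X^*$. Define
\[
m=(MX^*+L)/\rho .
\]
By \eqref{ML} and the product rule, $MX^*+L$ has drift $-r(MX^*+L)$ and diffusion coefficient $UX^*+Mu^*+\gamma=\rho(\mu_1X^*+\mu_2)\theta$. Therefore
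\begin{equation}\label{meq}
dm=(\mu_1X^*+\mu_2)\,\theta'dW,\qquad X^*=(\rho m-L)/M .
\end{equation}
This is a linear equation for $m$ with \emph{bounded} coefficients. So $m$ is a martingale in $\mathcal C^2_\cF$, and $X^*\in\mathcal C^2_\cF$. Since $m_T=X^*_T$, we have $m_t=\E_tX^*_T$.

Next let $\tau_j=T\wedge\inf\{s:\int_0^s|u^*_\tau|^2d\tau\ge j\}$. It\^o's formula for $(X^*)^2$ and Young's inequality give
\[
\E\int_0^{\tau_j}|u^*|^2ds\le K\,\E\sup_s|X^*_s|^2+\frac12\E\int_0^{\tau_j}|u^*|^2ds .
\]
Absorbing the last term and letting $j\to\infty$ shows that $u^*\in L^2_\cF$.

Finally, by \eqref{meq}, the solution of \eqref{adjoint} is
\[
p(s;t)=\rho_s(m_s-m_t-\mu_1X^*_t-\mu_2),\qquad k(s;t)=\rho_s(\mu_1X^*_s+\mu_2)\theta_s .
\]
Thus
\[
\Lambda(s;t)=p(s;t)\theta_s+k(s;t)=\rho_s\big[m_s-m_t+\mu_1(X^*_s-X^*_t)\big]\theta_s .
\]
As $m,X^*\in\mathcal C^2_\cF$ and $\rho\theta$ is bounded, conditional dominated convergence gives \eqref{cond}. Theorem \ref{main} completes the proof.
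\end{proof}

\section{Concluding Remarks}\label{end}

The proof of Theorem \ref{main} rests on two features of the model. The classical part of the cost is convex, and the remaining part sees the control only through a conditional mean. If $Q$, $R$ or $G$ is indefinite, which \cite{HJZ} excludes, the second line of \eqref{exact} can no longer be discarded, and a second-order condition enters; see \cite{W}. Like the original theorem, Theorem \ref{main} is a verification result. We have solved the flow of forward--backward equations only in the settings of Sections \ref{det} and \ref{mv}. For uniqueness of equilibria in the two applications of \cite{HJZ}, see \cite{HJZ2}.

\begin{thebibliography}{99}

\bibitem{BMZ} T. Bj\"ork, A. Murgoci and X. Y. Zhou, \emph{Mean--variance portfolio optimization with state-dependent risk aversion}, Math. Finance, 24 (2014), pp. 1--24.

\bibitem{BDHPS} Ph. Briand, B. Delyon, Y. Hu, E. Pardoux and L. Stoica, \emph{$L^p$ solutions of backward stochastic differential equations}, Stochastic Process. Appl., 108 (2003), pp. 109--129.

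\bibitem{DH} B. Djehiche and M. Huang, \emph{A characterization of sub-game perfect Nash equilibria for SDEs of mean field type}, arXiv:1403.6324.

\bibitem{HHL} Y. Hu, J. Huang and X. Li, \emph{Equilibrium for time-inconsistent stochastic linear--quadratic control under constraint}, arXiv:1703.09415.

\bibitem{HJZ} Y. Hu, H. Jin and X. Y. Zhou, \emph{Time-inconsistent stochastic linear--quadratic control}, SIAM J. Control Optim., 50 (2012), pp. 1548--1572; arXiv:1111.0818.

\bibitem{HJZ2} Y. Hu, H. Jin and X. Y. Zhou, \emph{Time-inconsistent stochastic linear--quadratic control: characterization and uniqueness of equilibrium}, SIAM J. Control Optim., 55 (2017), pp. 1261--1279; arXiv:1504.01152.

\bibitem{K} M. Kobylanski, \emph{Backward stochastic differential equations and partial differential equations with quadratic growth}, Ann. Probab., 28 (2000), pp. 558--602.

\bibitem{PP} E. Pardoux and S. Peng, \emph{Adapted solution of a backward stochastic differential equation}, Systems Control Lett., 14 (1990), pp. 55--61.

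\bibitem{P} S. Peng, \emph{A general stochastic maximum principle for optimal control problems}, SIAM J. Control Optim., 28 (1990), pp. 966--979.

\bibitem{S} R. H. Strotz, \emph{Myopia and inconsistency in dynamic utility maximization}, Rev. Econom. Stud., 23 (1955), pp. 165--180.

\bibitem{Sun} J. Sun, \emph{Mean-field stochastic linear quadratic optimal control problems: open-loop solvabilities}, arXiv:1509.02100.

\bibitem{W} T. Wang, \emph{Equilibrium controls in time inconsistent stochastic linear quadratic problems}, arXiv:1802.01077.

\bibitem{Y} J. Yong, \emph{Linear-quadratic optimal control problems for mean-field stochastic differential equations---time-consistent solutions}, Trans. Amer. Math. Soc., 369 (2017), pp. 5467--5523; arXiv:1304.3964.

\bibitem{YZ} J. Yong and X. Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, New York, 1999.

\end{thebibliography}

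\end{document}
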